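# The Smallest Common Block of Simulation Draws for BLP Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many simulated consumers are needed to estimate a random coefficients logit model when all $T$ markets share one block of draws. Existing theory calls for more than $\sqrt T$ low-discrepancy draws. We show that the best block of $R$ equally weighted draws integrates the choice probabilities with error $R^{-q+o(1)}$, where $q\in(1,2)$ is an explicit ratio of Gamma functions. The exponent depends on the smallest choice probability of the consumer with mean tastes, and not on the number $d$ of random coefficients. The critical block size is therefore $T^{1/(2q)}$, and scrambled Sobol' blocks do not attain the optimal rate. If positive weights may be chosen freely, the critical size has exact order $(\log T)^{(3d-1)/2}$ for $d\ge2$ and $\log T\log\log T$ for $d=1$.

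## 1 Introduction

In the demand model of Berry, Levinsohn, and Pakes (1995), henceforth BLP, a market share is the average of a logit choice probability over normally distributed tastes. Estimation replaces the normal distribution by a list of $R$ simulated consumers. Each share evaluation takes time proportional to $R$, so the list should be as short as valid inference allows.

The issue is most acute when one list, or block, serves a large number $T$ of markets, because its integration error then does not average out. Lu, Seo, Shin, and Zhang (2026), henceforth LSSZ, study this case for their stochastic nested fixed point (SNFP) estimator, which they run on up to $10^8$ markets. They show that a common block moves the estimand, and that the usual standard errors remain valid if its uniform integration error is $o(T^{-1/2})$. Independent draws thus need $R\gg T$. For the Sobol' and Halton blocks that they recommend, $R=T^b$ suffices for any $b>1/2$.

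This paper asks how small a common block can be. One might expect $\sqrt T$ to be the limit for equal weights. A block of $R$ consumers cannot represent a fraction of the population smaller than $1/R$. It therefore misses the normal tail beyond about $\sqrt{2\log R}$ standard deviations, which appears to cost an error of $1/R$.

The tail does impose a barrier, but a different one. Along each ray in taste space, logit probabilities extend analytically to a sector of the complex plane. The choices of extreme consumers can consequently be imitated by rearranging the moderate ones, with an accuracy set by the angle of the sector. Suppose that the consumer with mean tastes chooses each option with probability at least $1/(1+e^D)$. We show that the best equal-weight error is $R^{-q(D)+o(1)}$, where

$$
q(D)=\frac{\sqrt\pi\,\Gamma(1+p)}{\Gamma(\tfrac12+p)},\qquad p=\frac2\pi\arctan\frac\pi D. \tag{1}
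$$

The paper makes two contributions. First, we prove this rate and deduce that the critical size of an equal-weight block is $T^{1/(2q(D))}$, which lies strictly between $T^{1/4}$ and $T^{1/2}$. Second, we solve the same problem for arbitrary positive weights. Accuracy $e^{-\Lambda}$ then takes on the order of $\Lambda^{(3d-1)/2}$ nodes for $d\ge2$, and $\Lambda\log\Lambda$ nodes for $d=1$. In both cases the lower bound applies to every block and is proved for the logit probabilities themselves.

### Related Literature

Two lines of work are relevant. The first concerns simulation error in demand estimation. Berry, Linton, and Pakes (2004), Freyberger (2015), and Hong, Li, and Li (2021) give asymptotic theory for random draws. Bhat (2001) advocates Halton draws, and Owen (2006) obtains rates close to $1/R$ for integrands with boundary singularities. Heiss and Winschel (2008) and Pinkse (2026) develop polynomial rules, and Griebel et al. (2019) link quadrature accuracy to sample size. The closest result to ours is Corollary 2 of LSSZ, which is a sufficient condition. We know of no earlier equal-weight block with an exponent above one for this problem, and of no lower bound covering all blocks.

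The second is quadrature for analytic functions. For Gaussian integrals of functions analytic in a strip, the trapezoidal rule needs on the order of $\Lambda^{3/2}$ nodes, which is optimal for that class, while Gauss–Hermite quadrature needs $\Lambda^2$ (Sugihara, 1997; Goda, Kazashi, and Tanaka, 2024). Tensor products give $\Lambda^{3d/2}$ and $\Lambda^{2d}$. Our weighted blocks improve on both in every dimension. Ma, Wu, and Yang (2024) solve the analogous one-dimensional problem for Gaussian location mixtures.

Several of our tools are borrowed. Spherical–radial rules are classical (see Genz and Monahan, 1998). Our treatment of the tail adapts the restricted-range inequalities of Mhaskar and Saff (1985) and the superposition of potentials of Buyarov and Rakhmanov (1999). Equal weights come from a theorem of Kane (2015). The lower bounds use Bernstein's (1937) extreme-node argument, Sugihara's fooling functions, and a rank argument like that of Ma, Wu, and Yang (2024). The step that connects these devices to logit demand is Lemma 4, whose proof uses Möbius inversion in the manner of Chen (1990).

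Section 2 states the problem, and Section 3 constructs the blocks. Section 4 presents the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Discrete Choice Model and the Common Block

### 2.1 Setup

A market has $J$ inside goods with characteristics $x_j$ and mean utilities $\delta_j=x_j'\theta_1+\xi_j$. A consumer with tastes $\nu\sim P^*:=N(0,I_d)$ obtains utility $\delta_j+a_j'\nu$, plus a type I extreme value shock, from good $j$. The loading is $a_j=\Sigma'x_j\in\mathbb R^d$, where $\Sigma$ is linear in the parameter $\theta_2$. The outside good has $\delta_0=0$ and $a_0=0$. Under a taste distribution $P$, the share of good $j$ is

$$
s_j(\delta,a;P)=\int\sigma_j(\delta+a\nu)\,dP(\nu),\qquad \sigma_j(v)=\frac{e^{v_j}}{\sum_{k=0}^Je^{v_k}},
$$

where $a$ has rows $a_j'$. For $J=1$ we write $\sigma(t)=1/(1+e^{-t})$.

Let $\tilde\delta(S,\theta_2;P)$ be the unique vector of mean utilities that reproduces the observed shares $S$ (Berry, 1994). With instruments $Z$, the population moment is

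$$
\bar m(\theta,P)=E\bigl[Z'\{\tilde\delta(S,\theta_2;P)-X\theta_1\}\bigr].
$$

### 2.2 The Integration Error

A *block* of size $R$ is a probability measure on at most $R$ points of $\mathbb R^d$, called nodes. It has *equal weights* if it is the empirical measure of $R$ points, not necessarily distinct.

Fix $D,B>0$. Let $\mathcal I(D,B)$ be the set of markets $(\delta,a)$, with any $J\ge1$, such that

$$
\min_{0\le j\le J}\sigma_j(\delta)\ge\frac1{1+e^D},\qquad\max_j|a_j|\le B.
$$

The first condition implies $J\le e^D$, so this set is compact. The integration error of $P$ is

$$
\mathcal E(P)=\sup_{(\delta,a)\in\mathcal I(D,B)}\max_j\,\bigl|s_j(\delta,a;P)-s_j(\delta,a;P^*)\bigr|.
$$

Let $\mathcal E_1(P)\le\mathcal E(P)$ be the same supremum over one-product markets, that is, over $|\delta|\le D$ and $|a|\le B$. We prove upper bounds for $\mathcal E$ and lower bounds for $\mathcal E_1$.

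## 3 The Spherical–Radial Blocks

Write $\nu=r\vartheta$, where $r=|\nu|$ has the chi distribution $\chi$ and $\vartheta$ is independent and uniform on the unit sphere. As a function of $r$, a choice probability is analytic in the sector $|\arg r|<\alpha$, where

$$
\alpha:=\arctan(\pi/D).
$$

Both constructions rest on this fact, which is proved in Lemma 1.

**Equal weights.** Fix $\beta\in(0,\alpha)$ and $\eta\in(0,1)$, and let $L=\sqrt{2(1-\eta)\log R}$.

1. Replace $\chi$ by the distribution $\tilde\chi$ on $[0,L]$ given by Lemma 2, which reweights the interior to compensate for the missing tail. Let $\tilde P$ be the law of $r\vartheta$ when $r\sim\tilde\chi$.
2. Choose $R$ points in the ball $|\nu|\le L$ whose empirical moments equal those of $\tilde P$ up to degree $\lceil\log^2R\rceil$.

**Positive weights.** Fix a target error $e^{-\Lambda}$ and a large constant $K$. Let $2^k$ be the first power of two above $K\sqrt\Lambda$.

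1. Move the mass beyond radius $2^k$ to the origin. Let $I_0=[0,1]$ and $I_i=[2^{i-1},2^i]$ for $1\le i\le k$.
2. On each $I_i$, replace $\chi$ by a positive measure on at most $K\Lambda+1$ points of $I_i$ with the same moments up to degree $K\Lambda$.
3. On the sphere of each such radius, replace the uniform distribution by a positive rule that is exact up to degree $K2^i\Lambda$.

Carathéodory's theorem supplies the rules in steps 2 and 3, with $O((2^i\Lambda)^{d-1})$ nodes per sphere.

## 4 Asymptotic Theory

Section 4.1 finds the optimal integration error. Section 4.2 converts it into a condition on the size of the block relative to $T$.

### 4.1 Optimal Integration Error

**Theorem 1 (Equal weights).** *Let $d\ge1$ and $D,B>0$, and let $q(D)$ be given by (1).*

*(i) For every $q'<q(D)$, there are equal-weight blocks $P^R$ of each size $R$ with $\mathcal E(P^R)=O(R^{-q'})$.*

*(ii) For every $q'>q(D)$ and all large $R$, every equal-weight block $P$ of size $R$ has $\mathcal E_1(P)>R^{-q'}$.*

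The exponent falls continuously from $2$ to $1$ as $D$ rises from $0$ to $\infty$. Table 1 shows that it stays well above one even for very small choice probabilities.

**Table 1: Optimal exponents for equal-weight blocks.**

| Smallest probability, $1/(1+e^D)$ | 25% | 10% | 1% | 0.1% | 0.01% |
|---|---|---|---|---|---|
| Error exponent, $q(D)$ | 1.83 | 1.68 | 1.45 | 1.34 | 1.26 |
| Size exponent, $1/(2q(D))$ | 0.27 | 0.30 | 0.34 | 0.37 | 0.40 |

The next result shows that scrambled Sobol' blocks fall short of this rate. In particular, they do not achieve the rate near $R^{-3/2}$ that Owen (1997) obtains for smooth integrands on the cube. Let $\Phi$ be the standard normal distribution function.

**Proposition 1 (Scrambled blocks).** *Suppose that the first coordinates of the nodes of a random equal-weight block $P^R$ are $\Phi^{-1}((i-U_i)/R)$, $i=1,\dots,R$, with $U_i$ independent and uniform on $(0,1)$. Then $\mathcal E_1(P^R)\ge1/(R\log^2R)$ with probability tending to one.*

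The hypothesis holds for Owen-scrambled Sobol' nets with $R$ a power of two, and for Latin hypercube samples.

For unrestricted positive weights, define

$$
n_1(\Lambda)=\Lambda\log\Lambda,\qquad n_d(\Lambda)=\Lambda^{(3d-1)/2}\quad(d\ge2).
$$

**Theorem 2 (Positive weights).** *There are constants $c,C>0$, depending on $(d,D,B)$, such that the following hold for all large $\Lambda$.*

*(i) Some block of size at most $Cn_d(\Lambda)$ has $\mathcal E(P)\le e^{-\Lambda}$.*

*(ii) Every block with $\mathcal E_1(P)\le e^{-\Lambda}$ has at least $c\,n_d(\Lambda)$ nodes.*

Thus the exponent depends on $D$ alone under equal weights, and on $d$ alone under free weights.

### 4.2 Displacement of the Estimand

A *design* consists of a distribution of markets and a parameter space $\Theta$. We impose two conditions.

**Assumption 1 (Regular markets).** The characteristics and instruments are bounded. At the true parameter $\theta^*$, the pair $(\delta,a)$ lies in $\mathcal I(D,B)$ almost surely.

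**Assumption 2 (Moments and rank).** $\Theta$ is compact and contains $\theta^*$ in its interior. Moreover, $\bar m(\theta^*,P^*)=0$, and $G^*=\nabla_\theta\bar m(\theta^*,P^*)$ has full column rank.

For a positive definite weighting matrix $W$, let $A^*=(G^{*\prime}WG^*)^{-1}G^{*\prime}W$. As in LSSZ, the pseudo-true parameter under a common block $P$ solves $A^*\bar m(\theta,P)=0$. Its displacement is

$$
\Delta(P)=\inf\{|\theta-\theta^*|:\theta\in\Theta,\ A^*\bar m(\theta,P)=0\},
$$

with $\inf\emptyset=\infty$. The displacement is negligible relative to sampling error when it is $o(T^{-1/2})$.

Averaging over markets might be expected to make the displacement much smaller than the worst-case integration error. The next theorem shows that this cannot be guaranteed.

**Theorem 3 (Integration error and displacement).** *Let $P_T$ be a sequence of blocks.*

*(i) Suppose that $\sqrt T\,\mathcal E(P_T)\to0$, with the error computed on $\mathcal I(D',B')$ for some $D'>D$ and $B'>B$. Then $\sqrt T\,\Delta(P_T)\to0$ in every design satisfying Assumptions 1–2.*

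*(ii) Suppose that $\sqrt T\,\mathcal E_1(P_T)$ is unbounded and $\sup_T\int|\nu|\,dP_T<\infty$. Then $\sqrt T\,\Delta(P_T)$ is unbounded in some design that satisfies Assumptions 1–2 and does not depend on $T$.*

Call a sequence of blocks *negligible* if $\sqrt T\,\Delta(P_T)\to0$ in every design satisfying Assumptions 1–2.

**Corollary 1 (Critical block size).** *A negligible sequence exists*

- *with equal weights and size $\lceil T^b\rceil$, if $b>1/(2q(D))$;*
- *with positive weights and size $\lceil Kn_d(\log T)\rceil$, if $K$ is large enough.*

*No sequence of the respective kind with bounded first absolute moments is negligible if $0<b<1/(2q(D))$, or if $K>0$ is small enough.*

**Remark 1.** Corollary 2 of LSSZ states that, under their regularity conditions, SNFP has the usual GMM limit distribution if the integration errors of the shares and their first derivatives are uniformly $o(T^{-1/2})$. Our equal-weight blocks lie in a ball of radius $O(\sqrt{\log R})$, so each derivative of their error is bounded by a power of $\log R$. The Landau–Kolmogorov inequality, applied on a slightly larger index set, then extends Theorem 1(i) to first derivatives. Their condition therefore holds for every $b>1/(2q(D))$, with $D$ computed over all $\theta\in\Theta$.

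## 5 Conclusion

A common block can be polynomially smaller than $\sqrt T$ even when every simulated consumer has the same weight. Its critical size is $T^{1/(2q(D))}$. Unequal weights reduce this to a power of $\log T$, whose order we have also determined.

The results are asymptotic, and we make no claim about performance at moderate $R$. The equal-weight construction is an existence argument, and an efficient algorithm for it remains to be found. The lower bounds use loadings arbitrarily close to zero, and they do not cover rules with negative weights.

# Appendix

## A Notation and Preliminary Lemmas

Lemmas 1–2 are used for the upper bounds, and Lemmas 3–4 for the lower bounds. The positive constants $c$ and $C$ may vary between occurrences. They depend only on $(d,D,B)$ and on parameters declared fixed.

For $\beta\in(0,\pi/2)$, let $\mathcal S(\beta)=\{z\ne0:|\arg z|<\beta\}$. Let $\mathcal H(\beta)$ be the space of bounded holomorphic functions on $\mathcal S(\beta)$ that are real on $(0,\infty)$, with the supremum norm $\|\cdot\|$. With $p=2\beta/\pi$, define $Q(\beta)$ by

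$$
\frac1{Q(\beta)}=\frac2\pi\int_0^{\pi/2}\cos^{2p}\varphi\,d\varphi .
$$

The function $Q$ is continuous and increases from $1$ to $2$, and $Q(\alpha)=q(D)$.

For $t,r>0$, set $H_t(r)=\frac2\pi\arccos((t/r)^{1/p})$ if $t<r$, and $H_t(r)=0$ otherwise. This function is decreasing in $t$ and increasing in $r$. Substituting $t=r\cos^p\varphi$ and integrating by parts gives

$$
Q(\beta)\int_0^\infty H_t(r)\,d(t^2)=r^2. \tag{2}
$$

**Lemma 1 (Analyticity).** *Let $f(\nu)=\sigma_j(\delta+a\nu)$ with $(\delta,a)\in\mathcal I(D,B)$.*

*(i) The function $f$ is holomorphic and bounded by $\sqrt2$ on the tube $|\operatorname{Im}\nu|<\pi/(4B)$. For $L,n\ge1$, some polynomial of degree at most $n$ is within $CL^de^{-cn/L}$ of $f$ on the ball $|\nu|\le L$.*

*(ii) Fix $\beta<\alpha$. For every unit vector $\vartheta$, the function $z\mapsto f(z\vartheta)$ belongs to $\mathcal H(\beta)$ and has norm at most $C$.*

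*Proof.* (i) On the tube, each term of the logit denominator has argument in $[-\pi/4,\pi/4]$, which gives the bound. The tube contains a product of Bernstein ellipses of $[-L,L]$ with parameter $e^{2c/L}$. Hence the Chebyshev coefficient with multi-index $k$ is at most $Ce^{-2c|k|_1/L}$. Sum over $|k|_1>n$.

(ii) Let $b_k=\max_ia_i'\vartheta-a_k'\vartheta\ge0$, so that

$$
f(z\vartheta)=\frac{\sigma_j(\delta)e^{-zb_j}}{\sum_k\sigma_k(\delta)e^{-zb_k}}.
$$

The numerator has modulus at most one. By conjugation, we may take $0\le\arg z<\beta$. Put $\kappa=\cot\beta>D/\pi$ and $\mathcal L(w)=\operatorname{Re}w-\kappa\operatorname{Im}w$. We can write $zb_k=s+(\kappa+i)t$ with $s,t\ge0$. Then

$$
\mathcal L(e^{-zb_k})=e^{-s}e^{-\kappa t}(\cos t+\kappa\sin t)\ge-e^{-\kappa\pi},
$$

because $e^{-\kappa t}(\cos t+\kappa\sin t)$ has derivative $-(1+\kappa^2)e^{-\kappa t}\sin t$. Some $b_k$ is zero, and its coefficient is at least $1/(1+e^D)$. So $\mathcal L$ of the denominator is at least $(1-e^{D-\kappa\pi})/(1+e^D)>0$. ∎

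The second lemma moves the Gaussian tail into the interior.

**Lemma 2 (Tail compensation).** *Fix $\beta\in(0,\pi/2)$ and $\eta>0$, and let $L=(1+\eta)\ell$. For all large $\ell$, there is a probability measure $\tilde\chi$ on $[0,L]$, with $\tilde\chi\ge\chi/3$ on that interval, such that*

$$
\Bigl|\int f\,d(\tilde\chi-\chi)\Bigr|\le2e^{-Q(\beta)\ell^2/2}\|f\|\qquad\text{for all }f\in\mathcal H(\beta).
$$

*Proof.* Write $Q=Q(\beta)$ and $U=\mathcal S(\beta)\setminus(0,1]$.

*Step 1: harmonic measure.* The map $z\mapsto(z^{2/p}-1)^{1/2}$ sends $U$ conformally onto the right half-plane. It sends the point $t$ of the slit $(0,1]$ to $\pm i(1-t^{2/p})^{1/2}$. By the Poisson formula, harmonic measure at a real point $\lambda\ge1+\eta$ has a density $k_\lambda(t)\le C(1-t)^{-1/2}$ on the slit, counting both sides. Let $m_\lambda=\int_0^1k_\lambda\le1$.

Extend $H_t$ by $H_t(z)=\frac2\pi\operatorname{Re}\arccos((t/z)^{1/p})$, and put $u(z)=Q\int_0^1H_t(z)\,d(t^2)$. Then $u$ is harmonic on $U$ and $0\le u\le Q$. It equals $Q$ on the two boundary rays and, by (2), it equals $t^2$ at the point $t$ of the slit. Therefore

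$$
u(\lambda)=\int_0^1t^2k_\lambda(t)\,dt+Q(1-m_\lambda).
$$

By (2), $\lambda^2-u(\lambda)=Q\int_1^\lambda H_t(\lambda)\,d(t^2)$ is positive and increasing for $\lambda>1$. Since $u\le Q$, it is at least $c\lambda^2$ for $\lambda\ge1+\eta$.

*Step 2: a restricted-range inequality.* Let $\chi_\ell(t)=c_d\ell^dt^{d-1}e^{-\ell^2t^2/2}$ be the density of $|\nu|/\ell$. Take $\|f\|=1$ and put

$$
E=\int_0^1|f(\ell t)|\chi_\ell(t)\,dt+e^{-Q\ell^2/2}.
$$

Since $\log|f|$ is subharmonic and nonpositive, $\log|f(\ell\lambda)|\le\int_0^1k_\lambda(t)\log|f(\ell t)|\,dt$. Apply $\log x\le\log E+x/E$ with $x=|f(\ell t)|\chi_\ell(t)/k_\lambda(t)$. This gives

$$
\begin{aligned}
\log|f(\ell\lambda)|&\le m_\lambda\log E+1+\int_0^1k_\lambda\log\frac{k_\lambda}{\chi_\ell}\,dt\\
&\le m_\lambda\log E+\frac{\ell^2}2\int_0^1t^2k_\lambda\,dt+C\\
&\le\log E+\frac{\ell^2}2u(\lambda)+C,
\end{aligned}
$$

where the last line uses $\log(1/E)\le Q\ell^2/2$. Hence

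$$
\int_L^\infty|f|\,d\chi\le CE\int_{1+\eta}^\infty\ell^d\lambda^{d-1}e^{-c\ell^2\lambda^2}\,d\lambda\le E/2
$$

for large $\ell$. By homogeneity, every $f\in\mathcal H(\beta)$ satisfies

$$
\Bigl|\int_L^\infty f\,d\chi\Bigr|\le\frac12\int_0^\ell|f|\,d\chi+e^{-Q\ell^2/2}\|f\|. \tag{3}
$$

*Step 3: duality.* Embed $\mathcal H(\beta)$ diagonally in $L^1([0,\ell],\chi)\oplus\mathcal H(\beta)$, normed as on the right side of (3). The Hahn–Banach theorem gives a function $h$ on $[0,\ell]$, with $|h|\le1/2$, such that

$$
\Bigl|\int_L^\infty f\,d\chi-\int_0^\ell fh\,d\chi\Bigr|\le e^{-Q\ell^2/2}\|f\|.
$$

Set $h=0$ on $(\ell,L]$. Taking $f=1$ shows that the mass of $(1+h)\chi$ on $[0,L]$ is within $e^{-Q\ell^2/2}$ of one. Normalizing this measure gives $\tilde\chi$. ∎

In the next two lemmas, $P$ is any probability measure with $\mathcal E_1(P)\le\epsilon=e^{-\Lambda}$, where $\Lambda\ge1$. The characteristic function of the logistic distribution is $\pi\tau/\sinh\pi\tau$, so

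$$
k_\delta(t):=\sigma(t+\delta)-\sigma(t-\delta)=\int_{\mathbb R}e^{i\tau t}\,\frac{\sin\tau\delta}{\sinh\pi\tau}\,d\tau. \tag{4}
$$

**Lemma 3 (Tails of an accurate block).** *For all $M>0$,*

$$
P(|\nu|>M)\le C\Lambda^{3/2}\exp(C\Lambda^{3/2}/M)\,\epsilon .
$$

*Proof.* By (4), $k(t):=\int_0^Dk_\delta(t)\,d\delta=\int e^{i\tau t}\rho(\tau)\,d\tau$, where

$$
0\le\rho(\tau)=\frac{1-\cos\tau D}{\tau\sinh\pi\tau}\le Ce^{-|\tau|}.
$$

Let $n=\lceil\Lambda\rceil$ and $\psi(t)=\int\sin^{2n}(\tau t)\rho(\tau)\,d\tau\ge0$. Expanding the sine gives $\psi(t)=\sum_{|j|\le n}c_jk(2jt)$ with $\sum|c_j|=1$.

Put $M_0=C_0n^{3/2}$ with $C_0$ large. The loadings $2j/M_0$ are at most $B$ in modulus, so the integrals of $\psi(\nu_1/M_0)$ under $P$ and $P^*$ differ by at most $2D\epsilon$. Since $|\sin x|\le|x|$, the integral under $P^*$ is at most $CM_0^{-2n}(2n)^n(2n)!\le C\epsilon$. Thus $\int\psi(\nu_1/M_0)\,dP\le C\epsilon$.

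For $t\ne0$, let $\tau_1=1+\pi/|t|$. Within $[0,\tau_1]$, the set where $\sin^{2n}(\tau t)\ge1/2$ has measure at least $c\tau_1/\sqrt n$. The set where $1-\cos\tau D\le c'/n$ has measure at most $C\tau_1\sqrt{c'/n}$. Choose $c'$ small and integrate over the difference of these sets. This gives $\psi(t)\ge cn^{-3/2}e^{-\pi^2/|t|}$. Markov's inequality, applied to each coordinate at the level $M/\sqrt d$, completes the proof. ∎

The last lemma is a converse to Lemma 1(ii). A block that integrates logit probabilities accurately must also integrate suitably damped functions that are analytic in a slightly wider sector. From here on, write

$$
r=|\nu_1|,\qquad y=\frac{(\nu_2,\dots,\nu_d)'}{\nu_1},\qquad w_\zeta(r)=\frac{e^{-\zeta/r}}{r(1+r)^2}.
$$

Integrands containing $w_\zeta$ are zero where $\nu_1=0$. For $\zeta\ge1$, we have $w_\zeta(r)\le(1+r)^{-2}$.

**Lemma 4 (Transfer to analytic functions).** *Fix $\beta\in(\alpha,\pi/2)$. There is $C_1\ge1$ with the following property. Suppose that $M\ge1$, that $\kappa\in\mathbb R^{d-1}$ satisfies $|\kappa|\le\Lambda M$, and that $\zeta\ge C_1(\Lambda+\sqrt{\Lambda M|\kappa|})$. Then, for every $g\in\mathcal H(\beta)$,*

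$$
\Bigl|\int e^{i\kappa'y}g(r)w_\zeta(r)\,d(P-P^*)\Bigr|\le CM\Lambda^{5/2}\exp(C\Lambda^{3/2}/M)\,\epsilon\,\|g\|.
$$

*Proof.* Let $\mu$ be the restriction of $P-P^*$ to $|\nu|\le M$, and let $\epsilon_1=C\Lambda^{3/2}\exp(C\Lambda^{3/2}/M)\epsilon\ge\epsilon$. Lemma 3 applies to both $P$ and $P^*$. Hence the discarded mass is at most $\epsilon_1$, and

$$
\Bigl|\int k_\delta(a'\nu)\,d\mu\Bigr|\le\epsilon_1\qquad(|\delta|\le D,\ |a|\le B).
$$

It suffices to bound the integral against $\mu$ by $CM\Lambda\epsilon_1\|g\|$, and we may assume $\epsilon_1\le1$. Write $u=1/r$, so that $u\ge1/M$ on the support of $\mu$.

*Step 1: Fourier transform in the first loading.* Let $\omega\ge\omega_0:=C_2(\Lambda+\sqrt{\Lambda M|\kappa|})$ with $C_2$ large. Then $|\kappa|/\omega\le B/2$. For $|\delta|\le D$, define

$$
F(x)=\int k_\delta\bigl(x\nu_1+\kappa'(\nu_2,\dots,\nu_d)'/\omega\bigr)\,d\mu,\qquad s=\frac1{2+D+M|\kappa|/\omega}.
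$$

We have $|F|\le\epsilon_1$ on $[-B/2,B/2]$.

The bound $|\sigma(z)|\le2$ holds whenever $|\operatorname{Re}z|\ge1$ or $|\operatorname{Im}z|\le\pi/2$. If $|\operatorname{Im}x|\le s|\operatorname{Re}x|$, every argument of $\sigma$ that occurs in $F$ satisfies one of these conditions. So $F$ is holomorphic on this double sector, with $|F|\le8$.

Consider the two rays $x=\pm(B/4+t)-ist$, $t\ge0$. For $t\le B/12$, apply the two-constants theorem on the lower half-disc with center $\pm(B/4+t)$ and radius $sB/8$. The diameter has harmonic measure at least $1-16t/B$ at $x$, so

$$
|F(x)|\le8\epsilon_1^{1-16t/B}\le8\epsilon_1e^{16\Lambda t/B}.
$$

For $t>B/12$, the last bound is trivial. On the rays $|e^{-i\omega x}|=e^{-\omega st}$, and for large $C_2$,

$$
\omega s\ge\tfrac12\min\Bigl\{\frac\omega{2+D},\frac{\omega^2}{M|\kappa|}\Bigr\}\ge\frac{16\Lambda}B+1.
$$

Hence the integral of $F(x)e^{-i\omega x}$ over the contour formed by $[-B/4,B/4]$ and the two rays has modulus at most $C\epsilon_1$.

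Now exchange the order of integration. If $\nu_1=0$, the contour integral vanishes. Otherwise the contour can be moved to the real line, and (4) evaluates the integral. Restricting $\mu$ to $\nu_1\ne0$ from now on, we obtain

$$
\Bigl|\int e^{i\kappa'y}\,\frac{u\sin(\omega\delta u)}{\sinh(\pi\omega u)}\,d\mu\Bigr|\le C\epsilon_1\qquad(\omega\ge\omega_0,\ |\delta|\le D). \tag{5}
$$

*Step 2: Möbius inversion.* For $x>0$, we have $1/(2\sinh x)=\sum_{m\text{ odd}}e^{-mx}$. Therefore

$$
e^{-x}=\sum_{m\text{ odd}}\frac{c_m}{2\sinh mx},
$$

where $c_m\in\{0,\pm1\}$ is the Möbius function. Take $x=\pi\omega u$, multiply by $e^{i\kappa'y}u\sin(\omega\delta u)$, and integrate.

Each term with $m\le M\Lambda$ is bounded by (5) at $(m\omega,\delta/m)$. The remaining terms sum pointwise to at most $C(1+u)e^{-\pi uM\Lambda}\le C\epsilon$. Thus

$$
\Bigl|\int e^{i\kappa'y}u\sin(\omega\delta u)e^{-\pi\omega u}\,d\mu\Bigr|\le\epsilon_2:=CM\Lambda\epsilon_1. \tag{6}
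$$

*Step 3: Laplace and Cauchy transforms.* Let $\mu'$ be either of the real measures $\cos(\kappa'y)\mu$ and $\sin(\kappa'y)\mu$. The function $\Psi(\lambda)=\int ue^{-\lambda u}\,d\mu'$ is holomorphic for $\operatorname{Re}\lambda>0$. Setting $\lambda=\omega(\pi+i\delta)$ in (6) gives $|\operatorname{Im}\Psi|\le\epsilon_2$ on the region

$$
\operatorname{Re}\lambda\ge\pi\omega_0,\qquad|\arg\lambda|\le\pi/2-\alpha.
$$

Choose $C_1$ so that $\zeta\ge\pi\omega_0+1$. The points $\zeta+\lambda$ with $\arg\lambda=\pm(\pi/2-\alpha)$ lie in this region, at distance at least $c$ from its boundary. The gradient estimate for harmonic functions gives $|\Psi'(\zeta+\lambda)|\le C\epsilon_2$ at these points.

Fix $\beta'\in(\alpha,\beta)$, and let $\arg z=\pm\beta'$. On the ray $\arg\lambda=\pm(\pi/2-\alpha)$ with the same sign, $|e^{\lambda z}|=e^{-|\lambda||z|\sin(\beta'-\alpha)}$. Integrating along that ray yields

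$$
\Bigl|\int\frac{u^2e^{-\zeta u}}{u-z}\,d\mu'\Bigr|=\Bigl|\int\Psi'(\zeta+\lambda)e^{\lambda z}\,d\lambda\Bigr|\le\frac{C\epsilon_2}{|z|}.
$$

Finally, let $G(z)=g(1/z)\,z/(1+z)^2$, which satisfies $|G(z)|\le\|g\|\,|z|/(1+|z|^2)$. Cauchy's formula on the boundary of $\mathcal S(\beta')$ gives

$$
\Bigl|\int G(u)u^2e^{-\zeta u}\,d\mu'\Bigr|\le C\epsilon_2\|g\|.
$$

The integrand equals $g(r)w_\zeta(r)$. ∎

## B Proofs of the Theorems

**Proof of Theorem 1(i).** We use the following result (Kane, 2015, Theorem 4). Consider a Borel probability measure on a path-connected space. Let $V$ be a space of bounded continuous functions with mean zero, of finite dimension $m\ge1$, and let

$$
K_V=\sup_{g\in V\setminus\{0\}}\frac{\sup g}{|\inf g|}.
$$

Then, for every integer $R>(m-1)(K_V+1)$, there are $R$ points over which every $g\in V$ averages to zero.

Take $\beta$, $\eta$, $L$, and $\tilde P$ as in Section 3, and set $\ell=L/(1+\eta)$. Applying Lemmas 1(ii) and 2 along each ray gives

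$$
\mathcal E(\tilde P)\le CR^{-Q(\beta)(1-\eta)/(1+\eta)^2}.
$$

Let $V$ consist of the polynomials of degree at most $n=\lceil\log^2R\rceil$ on the ball $|\nu|\le L$ that have mean zero under $\tilde P$. Markov's inequality for polynomials on the ball gives $|\nabla g|\le n^2\sup|g|/L$. Moreover, $\tilde P$ has density at least $cR^{-(1-\eta)}$ there. Hence, for $g\in V$,

$$
\sup|g|\le Cn^{2d}\int_{|\nu|\le L}|g|\,d\nu\le Cn^{2d}R^{1-\eta}\int|g|\,d\tilde P\le Cn^{2d}R^{1-\eta}|\inf g|.
$$

Thus $(m-1)(K_V+1)\le Cn^{3d}R^{1-\eta}<R$ for large $R$. Kane's theorem provides an equal-weight block $P^R$ in the ball that matches $\tilde P$ up to degree $n$.

By Lemma 1(i), the shares under $P^R$ and $\tilde P$ differ by at most $CL^de^{-cn/L}=o(R^{-2})$. Taking $\beta$ close to $\alpha$ and $\eta$ small proves the claim. ∎

**Proof of Theorem 1(ii).** Fix $\beta\in(\alpha,\pi/2)$ with $Q=Q(\beta)<q'$, and fix $1<c_1<c_2<q'/Q$. Suppose that, for arbitrarily large $R$, an equal-weight block has $\mathcal E_1(P)\le R^{-q'}$. Set

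$$
\Lambda=q'\log R,\qquad M=\Lambda^{3/2},\qquad\zeta=\Lambda^{5/4},\qquad\ell_i=\sqrt{2c_i\log R}.
$$

Since $q'>1$, Lemma 3 gives $P(|\nu|>M)<1/R$. So every node has $r\le M$. Lemma 4 with $\kappa=0$ gives

$$
\Bigl|\int g\,w_\zeta\,d(P-P^*)\Bigr|\le R^{-c}\qquad\text{whenever }g\in\mathcal H(\beta),\ \|g\|\le R^{Qc_2}. \tag{7}
$$

*Step 1: test functions.* For $\ell\ge1$, let $m=\lceil\ell\rceil$, $t_i=\ell\sqrt{i/m}$, and $N=Q\ell^2/(2\pi m)$. Define

$$
g_\ell(z)=\prod_{i=1}^m\cosh^2\Bigl(N\arccos\bigl((t_i/z)^{1/p}\bigr)\Bigr).
$$

The boundary values of $\arccos$ on the two sides of $[1,\infty)$ differ only in sign. Hence $\cosh(N\arccos v)$ is holomorphic for $\operatorname{Re}v>0$ and real for $v>0$. Its modulus is at most $\exp(N\operatorname{Re}\arccos v)\le e^{N\pi/2}$.

The sum $(\ell^2/m)\sum_iH_{t_i}(r)$ is a lower Riemann sum for $\int_0^\ell H_t(r)\,d(t^2)$, with error at most $\ell^2/m$. Using (2) and $\cosh x\ge e^x/2$, we obtain

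$$
\|g_\ell\|\le e^{Q\ell^2/2},\qquad0\le g_\ell(r)\le e^{r^2/2}\ \ (r>0),\qquad g_\ell(r)\ge e^{\ell^2/2-C\ell}\ \ (r\ge\ell). \tag{8}
$$

*Step 2: no node has $r\ge\ell_1$.* By (8), $\int g_{\ell_1}w_\zeta\,dP^*\le\int_0^\infty w_\zeta\,dr\le1$. Since $\zeta/\ell_1=o(\log R)$, a node with $\ell_1\le r\le M$ would contribute at least $R^{c_1-1-o(1)}$ to $\int g_{\ell_1}w_\zeta\,dP$. This would contradict (7).

*Step 3: the missing tail is detected.* Let $g(z)=g_{\ell_2}(z)(z-\ell_1)/(z+\ell_1)$, so that $\|g\|\le R^{Qc_2}$. By Step 2, $\int gw_\zeta\,dP\le0$.

Under $P^*$, the range $\ell_2\le r\le\ell_2+1$ contributes at least $e^{-\zeta/\ell_2-C\ell_2}$, by (8). The integrand is negative only for $r<\ell_1$, and this range contributes at most $\int_0^{\ell_1}w_\zeta\,dr\le e^{-\zeta/\ell_1}$ in absolute value.

The difference $\zeta/\ell_1-\zeta/\ell_2$ has order $\Lambda^{3/4}$, whereas $\ell_2$ has order $\Lambda^{1/2}$. The positive contribution therefore dominates, and $\int gw_\zeta\,dP^*\ge R^{-o(1)}$. This contradicts (7). ∎

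**Proof of Proposition 1.** Let $L=2\sqrt{\log R}$ and consider the integrand $\sigma(\nu_1/L)$, which is admissible for large $R$. Condition on $U_1,\dots,U_{R-1}$.

The largest first coordinate is $v=\Phi^{-1}(1-U_R/R)$, and it lies in $[0,L]$ when $U_R\ge1/R$. Since $\Phi'(v)\le(1+v)(1-\Phi(v))\le(1+L)/R$, we have $|dv/dU_R|\ge1/(1+L)$.

On this range the signed integration error is thus monotone in $U_R$, with slope at least $c/(RL^2)$ in modulus. The probability that its modulus is below $1/(R\log^2R)$ is at most $1/R+C/\log R$. ∎

**Proof of Theorem 2(i).** Consider the three steps of the weighted construction in Section 3. For large $K$, step 1 changes each share by at most $e^{-\Lambda}/3$.

By Lemma 1, the function $z\mapsto\sigma_j(\delta+za\vartheta)$ is bounded and holomorphic on a Bernstein ellipse of $I_i$ whose parameter does not depend on $i$. Here we use the tube for $I_0$ and the sector for the other intervals. So step 2 changes each share by at most $Ce^{-cK\Lambda}$.

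By Lemma 1(i), step 3 changes each share by at most $C2^{kd}e^{-cK\Lambda}$. The total error is at most $e^{-\Lambda}$ for a fixed large $K$. The number of nodes is at most $C\Lambda^d\sum_{i=0}^k2^{i(d-1)}=O(n_d(\Lambda))$. ∎

**Proof of Theorem 2(ii).** Let $P$ have $R$ nodes, and fix any $\beta\in(\alpha,\pi/2)$.

*The case $d=1$.* Let $g(z)=\prod_i\{(z-r_i)/(z+r_i)\}^2$, where $r_i$ runs over the absolute values of the nonzero nodes. Then $\|g\|\le1$ and $\int gw_\zeta\,dP=0$. Lemma 4 with $M=\Lambda^{3/2}$ and $\zeta=C_1\Lambda$ gives $\int gw_\zeta\,dP^*\le e^{-3\Lambda/4}$.

Let $I=[4C_1,\sqrt\Lambda/2]$ and $h=\int_Idr/r\sim\frac12\log\Lambda$. On $I$, we have $e^{-\zeta/r-r^2/2}\ge e^{-3\Lambda/8}$. We also have

$$
\int_0^\infty\log\Bigl|\frac{r+r_i}{r-r_i}\Bigr|\,\frac{dr}r=\frac{\pi^2}2.
$$

Jensen's inequality therefore gives, for large $\Lambda$,

$$
\int gw_\zeta\,dP^*\ge e^{-\Lambda/2}\,\frac1h\int_Ig(r)\,\frac{dr}r\ge\exp\Bigl(-\frac\Lambda2-\frac{\pi^2R}h\Bigr).
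$$

Hence $R\ge\Lambda h/(4\pi^2)$.

*The case $d\ge2$.* Take $M=K\sqrt\Lambda$, with $K$ so large that the bound in Lemma 4 is at most $e^{-\Lambda/2}\|g\|$ for large $\Lambda$. Let $\eta>0$ be small. The constants below do not depend on $\eta$. Put

$$
L=\eta\sqrt\Lambda,\qquad m=\lfloor L^2\rfloor,\qquad n=\lfloor\eta^4\Lambda^{3/2}\rfloor,\qquad z=\frac{r-L}{r+L}.
$$

Suppose that $R<N:=(m+1)(n+1)^{d-1}$. By linear algebra, there is a function

$$
f(\nu)=\sum_{k\in\{0,\dots,n\}^{d-1}}e^{2\pi ik'y}f_k(z)
$$

that vanishes at every node with $\nu_1\ne0$. Here the $f_k$ are polynomials of degree at most $m$ whose coefficients together have Euclidean norm one.

The function $|f|^2$ is a combination of terms $e^{i\kappa'y}z^j$ with $|\kappa|\le C\eta^4\Lambda^{3/2}$, and the absolute values of its coefficients sum to at most $N$. As a function of $r$, each $z^j$ has norm at most one in $\mathcal H(\beta)$. Lemma 4 applies with $\zeta=C\eta^2\Lambda^{3/2}$ and gives

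$$
\int|f|^2w_\zeta\,dP^*\le Ne^{-\Lambda/2}. \tag{9}
$$

Now restrict the integral to $L\le\nu_1\le3L$ and $y\in[0,1]^{d-1}$. On this set $z$ ranges over $[0,1/2]$ and $|\nu|^2\le9dL^2$. For large $\Lambda$, the density of $w_\zeta\,dP^*$ in the coordinates $(z,y)$ is at least $e^{-C\eta\Lambda}$. Parseval's identity in $y$ gives

$$
\int|f|^2w_\zeta\,dP^*\ge e^{-C\eta\Lambda}\sum_k\int_0^{1/2}|f_k(z)|^2\,dz\ge e^{-C\eta\Lambda}\,C^{-m-1}.
$$

The last step expands $f_k$ in the orthonormal Legendre polynomials of $[0,1/2]$, whose coefficients grow at most exponentially in the degree. Since $m\le\eta^2\Lambda$, this contradicts (9) for small $\eta$. Hence $R\ge N\ge\eta^{4d-2}\Lambda^{(3d-1)/2}$. ∎

**Proof of Theorem 3.** (i) Write $\epsilon_T$ for the error on $\mathcal I(D',B')$. We use twice a consequence of Brouwer's theorem: a continuous vector field that points outward on a sphere has a zero inside it.

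By compactness, there are a ball $\mathcal N$ around $\theta^*$ and a radius $\eta>0$ with the following property. For $\theta\in\mathcal N$ and almost every market, each $\delta$ within $\eta$ of $\delta^0=\tilde\delta(S,\theta_2;P^*)$ belongs, with its loadings, to $\mathcal I(D',B')$. On that set the Jacobian of the exact shares is uniformly positive definite. Hence

$$
(\delta-\delta^0)'\{s(\delta,a;P_T)-S\}\ge c|\delta-\delta^0|^2-C\epsilon_T|\delta-\delta^0|.
$$

It follows that $|\tilde\delta(S,\theta_2;P_T)-\delta^0|\le C\epsilon_T$ for large $T$, and so

$$
\sup_{\theta\in\mathcal N}|\bar m(\theta,P_T)-\bar m(\theta,P^*)|\le C\epsilon_T.
$$

Since $A^*\bar m(\theta,P^*)=\theta-\theta^*+o(|\theta-\theta^*|)$, the same argument gives a zero of $A^*\bar m(\cdot,P_T)$ within $C\epsilon_T$ of $\theta^*$.

(ii) Let $\mathcal K=[-D,D]\times\{x\in\mathbb R^d:|x|\le B\}$, and consider one-product markets. The exogenous variables $(v,x)\in\mathcal K$ have a distribution $\Pi$, chosen below. The shock $\xi$ is independent of them and uniform on $[-1,1]$. The endogenous price is $x_0=\xi-v$. Systematic utility is

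$$
\theta_px_0+x'\theta_x+\xi+\sum_{i=1}^d\theta_{2,i}x_i\nu_i,
$$

with true values $\theta_p=-1$, $\theta_x=0$, and $\theta_{2,i}=1$. Thus $(\delta,a)=(v,x)$ at the truth.

The instruments form a bounded function $Z(v,x)\in\mathbb R^{2d+1}$, so $E[Z\xi]=0$. Define the vector measure $d\lambda=Z\,d\Pi$. Every nonzero finite $\mathbb R^{2d+1}$-valued measure on $\mathcal K$ arises in this way, with $\Pi$ its normalized total variation.

We have $G^*=\int d\lambda\,\phi'$, where $\phi=(v,-x',\partial\tilde\delta/\partial\theta_2')'$. Gaussian integration by parts gives

$$
\partial\tilde\delta/\partial\theta_{2,i}=(2\sigma(v)-1)x_i^2+o(|x|^2)\qquad\text{as }x\to0.
$$

The components of $\phi$ are therefore linearly independent on $\mathcal K$. So the measures $\lambda$ for which $G^*$ is invertible form a nonempty open set in the total variation norm.

Next, $\bar m(\theta^*,P_T)=\int e_T\,d\lambda$, where $e_T(v,x)=\tilde\delta(S,\theta_2^*;P_T)-v$ is continuous on $\mathcal K$. Since $\sigma'\le1/4$, we have $\sup|e_T|\ge4\mathcal E_1(P_T)$. By the Banach–Steinhaus theorem, the measures $\lambda$ for which $\sqrt T\,|\int e_T\,d\lambda|$ is unbounded are dense. Choose one with $G^*$ invertible, and let $\Theta$ be a small closed ball around $\theta^*$. Assumptions 1–2 then hold, and $A^*=(G^*)^{-1}$.

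The measures $P_T$ are tight, and the observed shares are bounded away from zero and one. Hence, uniformly over $T$, $\Theta$, and $\mathcal K$, the inverse $\tilde\delta(S,\theta_2;P_T)$ is bounded and $\int\sigma'\,dP_T\ge c$ at the inverse. The first-moment condition then bounds

$$
\frac{\partial\tilde\delta}{\partial\theta_{2,i}}=-\frac{\int x_i\nu_i\sigma'\,dP_T}{\int\sigma'\,dP_T}.
$$

So $\bar m(\cdot,P_T)$ is Lipschitz on $\Theta$, uniformly in $T$. Consequently $\Delta(P_T)\ge c|\bar m(\theta^*,P_T)|$, and $\sqrt T\,\Delta(P_T)$ is unbounded. ∎

**Proof of Corollary 1.** If $bq(D)>1/2$, continuity gives $D'>D$ with $bq(D')>1/2$. Theorems 1(i) and 3(i) then yield a negligible sequence. If $bq(D)<1/2$, Theorem 1(ii) gives $\sqrt T\,\mathcal E_1(P_T)\to\infty$, and Theorem 3(ii) applies.

For positive weights and large $K$, apply Theorem 2(i) on $\mathcal I(D+1,B+1)$ with $\Lambda=\log T$, followed by Theorem 3(i). For small $K$, Theorem 2(ii) with $\Lambda=\frac14\log T$ gives $\mathcal E_1(P_T)>T^{-1/4}$ for large $T$, and Theorem 3(ii) applies again. ∎
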